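\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\title[The Limit Formula for Observable Diameter]
{A Short Proof of the Limit Formula for Observable Diameter by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dpr}{d_{\mathrm{P}}}
\newcommand{\Lip}{\operatorname{Lip}_1}
\DeclareMathOperator{\pd}{PartDiam}
\DeclareMathOperator{\od}{ObsDiam}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{abstract}
The limit formula for the observable diameters of a weakly convergent sequence
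of pyramids was stated by Ozawa and Shioya, and its proof was completed by
Yokota. The difficult step is to compress the real line into a bounded interval
without losing the truncated partial diameter of a given probability measure.
We do this with one explicit integral and Fubini's theorem, in place of the
known recursive construction, and obtain a short proof of the formula.
\end{abstract}
\maketitle

\section{Introduction}
Gromov's geometric theory of measure concentration \cite{gromov,shioya} deals
with \emph{mm-spaces}, that is, complete separable metric spaces $(X,d_X)$
carrying a fully supported Borel probability measure $\mu_X$. The space of
mm-spaces has a compactification whose points are called \emph{pyramids}, and
one would like to know how invariants behave under convergence in it.

The invariant considered here is the observable diameter. The \emph{partial
diameter} of a Borel probability measure $\mu$ on $\R$ at a level $\alpha<1$ is
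\[
  \pd(\mu;\alpha)\coloneqq
  \inf\{\diam A \mid A\subset\R \text{ Borel},\ \mu(A)\ge\alpha\},
\]
which is $0$ for $\alpha\le0$. For a nonempty set $I\subset\R$, called the
\emph{screen}, write $\Lip(X,I)$ for the 1-Lipschitz maps $X\to I$. For
$\kappa>0$, the \emph{observable diameter} of $X$ is
\[
  \od(X,I;-\kappa)\coloneqq\sup_{f\in\Lip(X,I)}\pd(f_*\mu_X;1-\kappa).
\]
The screen is dropped from both notations when $I=\R$. A pyramid $\cP$ is a
family of mm-spaces (see Section~\ref{sec:prelim}), and we put
$\od(\cP;-\kappa)\coloneqq\sup_{X\in\cP}\od(X;-\kappa)\in[0,+\infty]$.
Our purpose is to give a simpler proof of the following theorem.

\begin{theorem}[Ozawa--Shioya \cite{OS}, Yokota \cite{Y}]\label{thm:limit}
Suppose that a sequence of pyramids $\cP_n$ has a pyramid $\cP$ as its weak
limit. Then, for every $\kappa>0$,
\begin{align*}
  \od(\cP;-\kappa)
  &=\lim_{\varepsilon\to0+}\liminf_{n\to\infty}\od(\cP_n;-(\kappa+\varepsilon))\\
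  &=\lim_{\varepsilon\to0+}\limsup_{n\to\infty}\od(\cP_n;-(\kappa+\varepsilon)).
\end{align*}
\end{theorem}

Ozawa and Shioya used this formula to study $N$-L\'evy families and the phase
transition property. It has since been extended to geometric data sets
\cite{Y2,Y3}, and varying screens are considered in \cite{KN}.

The strategy of \cite{OS} is to pass to a bounded screen, on which probability
measures form a compact set. Yokota \cite{Y} showed that the passage made in
\cite[Lemma~3.10]{OS} is not valid, and repaired it with the next theorem. The
monotonicity of $f$ is recorded in \cite[Lemma~4.3]{Y3}.

\begin{theorem}[{Yokota \cite[Theorem~1.2]{Y}}]\label{thm:compress}
Given a Borel probability measure $\mu$ on $\R$, a level $\alpha\in(0,1)$ and
$R>0$, one can find a nondecreasing $f\in\Lip(\R,[-R/\alpha,R/\alpha])$ with
\[
  \pd(f_*\mu;\alpha)=\min\{R,\pd(\mu;\alpha)\}.
\]
\end{theorem}

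The proof in \cite{Y} normalizes $\mu$, selects points of $\R$ recursively,
shows that the recursion stops within $1/\alpha$ steps, and integrates the
indicator function of a neighborhood of the selected points. The partial
diameter is then estimated in four cases. The later proof in \cite{Y3} is also
built on a recursive selection of points.

We keep Yokota's idea of integrating a function with values in $[0,1]$, but we
select no points. Instead we average over all points with the weight
$\mu/\alpha$ and cut the result off at $1$. Up to a constant factor, $f$ is
\begin{equation}\label{eq:g}
  g(x)\coloneqq-\frac R\alpha+\int_{-\infty}^x
  \min\Bigl\{1,\frac{\mu([t-R,t+R])}{\alpha}\Bigr\}\,dt .
\end{equation}
Both the bound on the range and the bound on the partial diameter then come
from a single instance of Fubini's theorem. This formula and its verification
(Lemma~\ref{lem:key}) are the new part of the paper.

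To deduce Theorem~\ref{thm:limit} we follow the strategy of \cite{OS}, working
directly from the definition of weak convergence. The Hausdorff convergence of
measurements \cite[Lemma~3.6]{OS}, used in \cite{OS,Y}, is therefore not needed.
From the theory of mm-spaces we quote only two basic estimates for the box
distance, stated in Lemma~\ref{lem:box}.

Theorem~\ref{thm:compress} shows that, for $\kappa\in(0,1)$, $R>0$ and
$I=[-R/(1-\kappa),R/(1-\kappa)]$, every mm-space $X$ satisfies
\begin{equation}\label{eq:screen}
  \min\{R,\od(X;-\kappa)\}\le\od(X,I;-\kappa).
\end{equation}
For completeness we also recover the sharpness result \cite[Theorem~1.3]{Y}, in
a form valid for each $\kappa\in(0,1)$. It is not used for the other two
theorems.

\begin{theorem}\label{thm:sharp}
Fix $\kappa\in(0,1)$ and $R>0$. If a nonempty set $I\subset\R$ satisfies
\eqref{eq:screen} for all mm-spaces $X$, then $\diam I>2R/(1-\kappa)-2R$.
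\end{theorem}

\section{Preliminaries}\label{sec:prelim}
We write $\lambda$ for the Lebesgue measure and $U_\varepsilon(A)$ for the open
$\varepsilon$-neighborhood of $A$.

\begin{definition}[Prokhorov distance]
For Borel probability measures $\mu,\nu$ on $\R$, set
\[
  \dpr(\mu,\nu)\coloneqq\inf\{\varepsilon>0\mid
  \mu(U_\varepsilon(A))\ge\nu(A)-\varepsilon\text{ for all Borel }A\subset\R\}.
\]
\end{definition}

It is classical that $\dpr$ is a metric, and that the probability measures on a
fixed compact interval form a $\dpr$-compact set. The next two facts are
\cite[Lemmas~3.8 and~3.1(1)]{OS}; we include proofs on the line.

\begin{lemma}\label{lem:pd}
Borel probability measures $\mu,\nu$ on $\R$ have the following properties for
$\alpha\in(0,1)$.
\begin{enumerate}
\item If $\dpr(\mu,\nu)<\varepsilon$, then
  $\pd(\mu;\alpha-\varepsilon)\le\pd(\nu;\alpha)+2\varepsilon$.
\item $\pd(\mu;\alpha-\varepsilon)$ increases to $\pd(\mu;\alpha)$ as
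  $\varepsilon\to0+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\nu(A)\ge\alpha$, then $U_\varepsilon(A)$ has $\mu$-measure at least
$\alpha-\varepsilon$ and diameter at most $\diam A+2\varepsilon$.

(2) By monotonicity the limit exists and is at most $\pd(\mu;\alpha)$. Let $r$
exceed the limit, and choose intervals $[x_k,x_k+r]$ of measure at least
$\alpha-1/k$. Since $\alpha>0$, the sequence $(x_k)$ is bounded and has a
cluster point $x$. For every $\delta>0$, the interval $[x-\delta,x+r+\delta]$
contains $[x_k,x_k+r]$ for infinitely many $k$, so its measure is at least
$\alpha$. Hence $\pd(\mu;\alpha)\le r$.
\end{proof}

Let $\cX$ be the set of mm-spaces up to measure-preserving isometry. We write
$Y\prec X$ if some 1-Lipschitz map $X\to Y$ pushes $\mu_X$ to $\mu_Y$. For a
Borel probability measure $\mu$ on $\R$, the symbol $(\R,\mu)$ stands for the
support of $\mu$, regarded as an mm-space. The set $\cX$ carries Gromov's
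\emph{box distance} $\Box$ (see \cite[Definition~2.16]{OS}), which enters our
argument only through the following estimates. They belong to the basic theory
in \cite{shioya} and do not involve the observable diameter.

\begin{lemma}[{see \cite[Lemma~2.17; Proposition~2.20 and Lemma~2.27]{OS}}]
\label{lem:box}\leavevmode
\begin{enumerate}
\item $\Box((\R,\mu),(\R,\nu))\le2\dpr(\mu,\nu)$ for all Borel probability
  measures $\mu,\nu$ on $\R$.
\item If $X,Y\in\cX$ and $\Box(X,Y)<\varepsilon$, then for each $f\in\Lip(X)$
  there is $h\in\Lip(Y)$ with $\dpr(f_*\mu_X,h_*\mu_Y)<\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{definition}[Pyramid and weak convergence]
A \emph{pyramid} is a nonempty $\Box$-closed subset of $\cX$ that is downward
closed and upward directed for $\prec$. Pyramids $\cP_n$ \emph{converge weakly}
to a pyramid $\cP$ if
\begin{enumerate}
\item[(W1)] $\lim_{n\to\infty}\Box(X,\cP_n)=0$ for every $X\in\cP$;
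\item[(W2)] $\liminf_{n\to\infty}\Box(X,\cP_n)>0$ for every
  $X\in\cX\setminus\cP$.
\end{enumerate}
\end{definition}

\begin{definition}[Measurement]
The \emph{1-measurement} of a pyramid $\cP$ is
\[
  \cM(\cP)\coloneqq\{f_*\mu_X\mid X\in\cP,\ f\in\Lip(X)\}.
\]
\end{definition}

This set is stable under push-forward by elements of $\Lip(\R)$. As $\cP$ is
downward closed, $\mu\in\cM(\cP)$ if and only if $(\R,\mu)\in\cP$. By
definition,
\[
  \od(\cP;-\kappa)=\sup_{\mu\in\cM(\cP)}\pd(\mu;1-\kappa).
\]

\begin{remark}
Lemma~\ref{lem:pd}(2) and an exchange of suprema show that $\od(\cP;-\kappa)$
is right-continuous in $\kappa>0$. Thus, as noted in \cite{Y}, the definition
used here agrees with \cite[Definition~3.2]{OS}.
\end{remark}

\section{Counterexample for Short Screens}
The following is \cite[Example~3.1]{Y} with the number of points adapted to
$\kappa$.

\begin{example}\label{ex}
Fix $R>0$ and $\kappa\in(0,1)$, and put $m\coloneqq\lfloor2/(1-\kappa)\rfloor$,
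so that $m\ge2$ and $1/m<1-\kappa\le2/m$. Give
$X\coloneqq\{R,2R,\dots,mR\}\subset\R$ the uniform probability measure. A subset
of $X$ has measure at least $1-\kappa$ exactly when it has two or more points.
Hence every $f\colon X\to\R$ satisfies
\[
  \pd(f_*\mu_X;1-\kappa)=\min_{x\ne y}|f(x)-f(y)|.
\]
This is at most $R$ if $f$ is 1-Lipschitz, with equality for the inclusion map.
If $f$ takes values in $I$, then listing its $m$ values in order shows that it
is at most $(\diam I)/(m-1)$. Therefore
\[
  \od(X;-\kappa)=R\quad\text{and}\quad\od(X,I;-\kappa)\le\frac{\diam I}{m-1},
\]
and \eqref{eq:screen} fails whenever $\diam I<(m-1)R$.
\end{example}

\section{Proof of Main Theorem}
\begin{lemma}\label{lem:key}
For $\mu$, $\alpha$ and $R$ as in Theorem~\ref{thm:compress}, the function $g$
in \eqref{eq:g} is nondecreasing and belongs to $\Lip(\R,[-R/\alpha,R/\alpha])$.
Moreover, every Borel set $A\subset\R$ with $\mu(A)\ge\alpha$ satisfies
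\[
  \diam g(A)\ge\min\{R,\diam A\}.
\]
\end{lemma}

\begin{proof}
Denote the integrand in \eqref{eq:g} by $w(t)$. For a Borel probability measure
$\nu$ on $\R$ and $-\infty\le a\le b\le+\infty$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
  \int_a^b\nu([t-R,t+R])\,dt
  =\int_\R\lambda\bigl((a,b)\cap[y-R,y+R]\bigr)\,d\nu(y).
\end{equation}
With $\nu=\mu$ and $(a,b)=\R$, this yields $\int_\R w\,dt\le2R/\alpha$. Since
$0\le w\le1$, the first assertion follows.

For the second, take $a\coloneqq\inf A$, $b\coloneqq\sup A$ and
$\nu\coloneqq\mu(\,\cdot\cap A)/\mu(A)$. Then $\nu$ is a probability measure and
$\nu\le\mu/\alpha$, so $w(t)\ge\nu([t-R,t+R])$ for all $t$. By
\eqref{eq:fubini},
\begin{align*}
  \diam g(A)=\int_a^b w\,dt
  &\ge\int_A\bigl(\min\{R,y-a\}+\min\{R,b-y\}\bigr)\,d\nu(y)\\
  &\ge\min\{R,b-a\}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
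Put $r\coloneqq\min\{R,\pd(\mu;\alpha)\}$. If $B$ is a Borel set with
$g_*\mu(B)\ge\alpha$, then Lemma~\ref{lem:key} applied to $A=g^{-1}(B)$ gives
$\diam B\ge\diam g(A)\ge r$. Thus $r\le\pd(g_*\mu;\alpha)\le2R/\alpha$, and we
may choose $c\in[0,1]$ with $c\,\pd(g_*\mu;\alpha)=r$. Multiplication by $c$
scales partial diameters by $c$, so $f\coloneqq cg$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $\kappa\ge1$ every term vanishes, so let $\alpha\coloneqq1-\kappa\in(0,1)$.
The limits in $\varepsilon$ exist in $[0,+\infty]$ by monotonicity. It is enough
to prove
\begin{gather}
  \od(\cP;-\kappa)\le
  \lim_{\varepsilon\to0+}\liminf_{n\to\infty}\od(\cP_n;-(\kappa+\varepsilon)),
  \label{eq:lower}\\
  \limsup_{n\to\infty}\od(\cP_n;-(\kappa+\varepsilon))\le\od(\cP;-\kappa)
  \quad\text{for }0<\varepsilon<\alpha.
  \label{eq:upper}
\end{gather}

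Let $\mu\in\cM(\cP)$ and $0<\varepsilon<\alpha$. By (W1) and
Lemma~\ref{lem:box}(2), for all large $n$ there is $\mu_n\in\cM(\cP_n)$ with
$\dpr(\mu,\mu_n)<\varepsilon$. Lemma~\ref{lem:pd}(1) gives
\[
  \pd(\mu;\alpha-2\varepsilon)\le\pd(\mu_n;\alpha-\varepsilon)+2\varepsilon
  \le\od(\cP_n;-(\kappa+\varepsilon))+2\varepsilon.
\]
Let $n\to\infty$, then let $\varepsilon\to0+$ using Lemma~\ref{lem:pd}(2), and
take the supremum over $\mu$. This proves \eqref{eq:lower}.

Next, let $R>0$ be smaller than the left-hand side of \eqref{eq:upper}; if there
is no such $R$, there is nothing to prove. Put
$\beta\coloneqq\alpha-\varepsilon$. For infinitely many $n$, some measure in
$\cM(\cP_n)$ has partial diameter greater than $R$ at level $\beta$. Pushing it
forward by the map of Theorem~\ref{thm:compress}, we obtain $\mu_n\in\cM(\cP_n)$
supported in $[-R/\beta,R/\beta]$ with $\pd(\mu_n;\beta)=R$. By compactness, a
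subsequence of $(\mu_n)$ converges in $\dpr$ to some $\mu$. Along this
subsequence, Lemma~\ref{lem:box}(1) gives $\Box((\R,\mu),\cP_n)\to0$, so
$\mu\in\cM(\cP)$ by (W2). Given $\delta\in(0,\varepsilon)$, choose $n$ with
$\dpr(\mu_n,\mu)<\delta$. By Lemma~\ref{lem:pd}(1),
\[
  R\le\pd(\mu_n;\alpha-\delta)\le\pd(\mu;\alpha)+2\delta
  \le\od(\cP;-\kappa)+2\delta.
\]
As $\delta$ and $R$ are arbitrary, \eqref{eq:upper} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Example~\ref{ex} forces $\diam I\ge(m-1)R$, where $m>2/(1-\kappa)-1$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{gromov}
M.~Gromov,
\emph{Metric structures for Riemannian and non-Riemannian spaces},
Modern Birkh\"auser Classics, Birkh\"auser, Boston, 2007.

\bibitem{KN}
Y.~Kitabeppu and N.~Nishida,
\emph{Observable diameters with varying screens},
arXiv:2604.23936 (2026).

\bibitem{OS}
R.~Ozawa and T.~Shioya,
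\emph{Limit formulas for metric measure invariants and phase transition
property},
Math. Z. \textbf{280} (2015), 759--782.
Statement numbers refer to arXiv:1402.6831.

\bibitem{shioya}
T.~Shioya,
\emph{Metric measure geometry},
IRMA Lectures in Mathematics and Theoretical Physics 25,
EMS Publishing House, Z\"urich, 2016.

\bibitem{Y}
S.~Yokota,
\emph{A complete proof of the limit formula for observable diameter},
arXiv:2407.08122 (2024).

\bibitem{Y2}
S.~Yokota,
\emph{Geometry of geometric data set II: Pyramid},
arXiv:2603.23325 (2026).

\bibitem{Y3}
S.~Yokota,
\emph{Extensions of one-sided box geometry and pyramid invariants to gd-sets
and qm-spaces},
arXiv:2608.12749 (2026).
\end{thebibliography}

\end{document}
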